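# THE COST OF ACTING ON A LÉVY-INTERPOLATED GITTINS INDEX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gittins index of a Bayesian bandit is often approximated by embedding the rewards in a continuous-time conditional Lévy process. We ask how much is lost when the resulting index, computed exactly, is used to make decisions in the original discrete-time problem. For independent alternatives and any geometric discount factor, we prove that the total expected loss relative to the optimal policy is at most the expected regret of sampling each alternative one extra time. This holds for exponential rewards under any prior that makes the mean and the rate integrable, and for Gaussian rewards with known variance and Gaussian priors. The constant one is best possible. For Poisson rewards with gamma priors, we prove the same bound up to a factor $e$, and remove this factor by a randomized modification of the policy. The two indices need not be close: for a fixed gamma-exponential prior, their ratio diverges as the discount factor tends to one.

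## 1 INTRODUCTION

In the Bayesian multi-armed bandit problem, a decision-maker repeatedly samples one of $M$ alternatives with unknown means $\mu_1,\dots,\mu_M$. Every sample is both a reward and a source of information. When the alternatives are independent and rewards are discounted by a factor $\gamma$, it is optimal to sample the alternative with the largest Gittins index (Gittins et al. 2011). This index is hard to compute, and a common remedy is to pass to continuous time. Gaussian rewards are embedded in a Brownian motion with unknown drift (Bather 1983; Chang and Lai 1987; Brezzi and Lai 2002). Ding and Ryzhov (2013, 2016) extended the approach to exponential and Poisson rewards, using conditional gamma and Poisson processes, and characterized the resulting index by a free-boundary problem.

This *interpolated index* is designed for someone who can abandon an experiment halfway through, whereas its actual user must pay for whole experiments. The index therefore overstates the value of sampling at every stage. It is natural to ask what a decision-maker loses by following it anyway, and whether the loss accumulates as $\gamma\to1$.

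The literature compares the two indices more often than the two policies. Eplett (1986) gives conditions under which indices and optimal values converge as the time step vanishes, and Zhu et al. (2022) study continuous-time scaling limits of Bayesian bandits. Yao (2006) shows that the Gaussian interpolated index is an overestimate and proposes a correction. Pérez and Yamazaki (2023) and Noba et al. (2026) compute indices when decisions are allowed only at random times. The general performance bounds of Glazebrook (1982) and Katehakis and Veinott (1987), used recently by Baas et al. (2023), convert an error in the index into a loss of reward, with a factor that diverges as $\gamma\to1$. The rules of Chang and Lai (1987) attain the leading term of the optimal regret, which is unbounded in this limit. Sellke and Valiant (2026) give a nonasymptotic comparison with the Bayes-optimal policy, but it is multiplicative and concerns the number of mistakes made by Thompson sampling. We know of no earlier bound on the loss of the interpolated index policy that stays finite as $\gamma\to1$.

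In this paper, we give such a bound. Let $J^*$ be the optimal value and $J(\pi^I)$ the value of the interpolated index policy. For exponential rewards with integrable means and rates, and for the conjugate Gaussian model, Theorem 1 yields

$$J^*-J(\pi^I)\;\le\;\sum_{x=1}^M \mathbb E\Big(\max_y\mu_y-\mu_x\Big)\qquad\text{for every }0<\gamma<1. \tag{1}$$

Over the entire infinite horizon, interpolation thus costs no more than one additional sample from each alternative. In the gamma-Poisson model, we prove (1) with an extra factor $e$. Theorem 2 removes this factor for a variant of the policy that simulates the interpolating path. Theorem 3 shows that no constant smaller than one is possible in any of the three models, for any $M\ge2$, using examples in which one alternative is known. Finally, Proposition 5 shows that the gamma-exponential index can be too large by an unbounded factor, so (1) is not explained by the accuracy of the index.

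The proof starts from the classical representation of the bandit value due to Whittle (1980) and Weber (1992), and adds two steps. The first charges the loss incurred inside a period to the event that the index *ends* that period below a competing level. The second shows that these charges telescope, because an alternative whose index has fallen must wait before it is sampled again.

## 2 LEARNING WITH AN INTERPOLATED INDEX

Section 2.1 states the bandit problem and the assumptions used throughout the paper. Section 2.2 defines the interpolated index and collects the facts that we need from optimal stopping theory.

### 2.1 Learning Models

There are $M\ge2$ independent alternatives. Given its mean $\mu_x$, alternative $x$ produces i.i.d. rewards. Each alternative is of one of the following types, and the types may be mixed.

- **(E)** Rewards are exponential with rate $\lambda=1/\mu$. The prior is any distribution with $\mathbb E\mu<\infty$ and $\mathbb E\lambda<\infty$. This includes the *gamma-exponential* model, where $\lambda\sim Gamma(a,b)$ with shape $a>1$ and rate $b$.
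- **(P)** Rewards are Poisson, and $\mu\sim Gamma(a,b)$.
- **(N)** Rewards are Gaussian with known variance, and $\mu$ is Gaussian.
- **(K)** The mean $\mu$ is known.

Let $x^n$ be the alternative sampled at stage $n=0,1,\dots$, and let $\mathscr F^n$ be the information available for that decision. Let $N^n_x$ be the number of earlier samples from $x$. The *knowledge state* $k^n_x$ is the conditional distribution of $\mu_x$ given $\mathscr F^n$. It is of the same type as the prior, and we denote its mean by $m(k^n_x)$. The value of a policy $\pi$ and the optimal value are

$$J(\pi)=\mathbb E\sum_{n=0}^\infty\gamma^n\mu_{x^n}=\mathbb E\sum_{n=0}^\infty\gamma^n m(k^n_{x^n}),\qquad J^*=\sup_\pi J(\pi).$$

The regret of one sample from $x$ is $\Delta_x=\max_y\mu_y-\mu_x$. We write $n_x$ for the first stage at which $x$ is sampled, with $n_x=\infty$ if there is none and $\gamma^\infty=0$.

### 2.2 Review of the Interpolated Index

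Consider one alternative with prior $k$, and let $c=-\log\gamma$. Given $\mu$, let $(X_t)$ be the Lévy process whose unit increments have the reward distribution. It is a gamma process, a Poisson process, or a Brownian motion with drift. Let $k_t$ be the posterior distribution given the path up to time $t$, which depends only on $(t,X_t)$. The process $m_t=m(k_t)$ is a martingale.

For a stopping time $\tau\in[0,\infty]$ of $X$, put $q_\tau(\mu)=\mathbb E(1-e^{-c\tau}\mid\mu)$. For a retirement reward $R$, define

$$U(k,R)=\sup_\tau\int(\mu-R)\,q_\tau(\mu)\,k(d\mu),\qquad I(k)=\inf\{R:U(k,R)=0\}, \tag{2}$$

where $\inf\emptyset=\infty$. The quantity $I(k)$ is the interpolated index of Brezzi and Lai (2002) and Ding and Ryzhov (2013). Restricting $\tau$ to integer values gives the true Gittins index $G(k)$. The *interpolated index policy* $\pi^I$ chooses

$$x^n\in\arg\max_x I(k^n_x),$$

with any rule for breaking ties.

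The function $U(k,\cdot)$ is convex, nonincreasing and 1-Lipschitz, and

$$(m(k)-R)^+\le U(k,R)\le\mathbb E(\mu-R)^+ .$$

Hence $I(k)\ge m(k)$, and $U(k,R)=0$ if and only if $I(k)\le R$. We also have $|U(k,R)-U(k',R)|\le\int|\mu-R|\,d|k-k'|$. By dominated convergence, $U(k_t,R)$ is therefore a continuous function of $(t,X_t)$.

Formula (2) also defines $U$ for unnormalized measures $k$. As a supremum of linear functionals, $U(\cdot,R)$ is positively homogeneous and subadditive, over integrals as well as sums. If $h\ge0$ is nondecreasing, then $(\mu-R)(h(\mu)-h(R))\ge0$, and so

$$U(hk,R)\ge h(R)\,U(k,R). \tag{3}$$

Finally, let

$$A_t=\int_0^tce^{-cs}(m_s-R)\,ds,\qquad Y_t=A_t+e^{-ct}U(k_t,R).$$

Then $U(k,R)=\sup_\tau\mathbb EA_\tau$, and $Y$ is the Snell envelope of $A$ by the Markov property. The process $A$ is continuous on $[0,\infty]$, and $\sup_t|A_t|$ is integrable. For such a gain process, the basic theorem of optimal stopping gives the following facts (Peskir and Shiryaev 2006, Theorem 2.2, after mapping $[0,\infty]$ onto a bounded interval).

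- The process $Y$ is a supermartingale.
- From any time $s$, it is a martingale until the first $t\ge s$ with $Y_t=A_t$.
- The stopping time $\tau_R=\inf\{t\ge0:I(k_t)\le R\}$ is optimal in (2).

## 3 THE COST OF INTERPOLATION

We first express the loss of an arbitrary policy as a sum of one-period terms. We then bound these terms in each learning model, and finally sum the bounds under $\pi^I$.

### 3.1 A Decomposition of the Loss

Let $T$ be exponential with rate $c$ and independent of $(\mu,X)$, and set $\xi=\inf_{t\le T}I(k_t)$. The following lemma is a form of the prevailing-charge representation (Whittle 1980; Weber 1992; El Karoui and Karatzas 1994). We include a proof for completeness.

**Lemma 1** The variable $\xi$ is integrable, $U(k,R)=\mathbb E(\xi-R)^+$ for all $R$, and $\mathbb E(\mu\mid\xi)=\xi$.

*Proof.* We have $\{\xi>R\}\subseteq\{T<\tau_R\}\subseteq\{\xi\ge R\}$, so these events agree almost surely for all but countably many $R$. Since $\tau_R$ is optimal,

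$$U(k,R)=\mathbb E\big[(\mu-R)1_{\{T<\tau_R\}}\big]. \tag{4}$$

Using $\tau_R$ with other retirement rewards shows that $-P(T<\tau_R)$ is a subgradient of $U(k,\cdot)$ at $R$. As $U(k,R)\to0$ when $R\to\infty$, it follows that

$$U(k,R)=\int_R^\infty P(\xi>r)\,dr=\mathbb E(\xi-R)^+ .$$

Moreover $\mathbb E\max(\xi,R)=R+U(k,R)\ge m(k)$ for every $R$, so $\xi$ is integrable. Comparison with (4) gives $\mathbb E[(\mu-\xi)1_{\{\xi>R\}}]=0$ for a dense set of $R$, which proves the last claim. ∎

We construct the bandit problem from independent pairs $(\mu_x,X_x)$, the $j$th sample from $x$ being $X_x(j)-X_x(j-1)$. Let $k_x(t)$ be the posterior after $t$ units of the process $X_x$, so that $k^n_x=k_x(N^n_x)$. Take exponential variables $T_1,\dots,T_M$ of rate $c$, independent of each other and of everything else, and define

$$\xi^n_y=\inf_{t\le T_y}I\big(k_y(N^n_y+t)\big),\qquad \eta^n=\max_{y\ne x^n}\xi^n_y,\qquad \Psi=\mathbb E\max_y\xi^0_y .$$

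Given $\mathscr F^n$, the means and future increments of different alternatives are independent. Each alternative then follows the model of Section 2.2 with prior $k^n_y$.

The loss from committing to one full period, instead of stopping optimally in continuous time, is

$$D(k,R)=U(k,R)-(1-\gamma)(m(k)-R)-\gamma\,\mathbb EU(k_1,R).$$

Since $D(k,R)=\mathbb EY_0-\mathbb EY_1$, it is nonnegative, and it vanishes if $\tau_R\ge1$ almost surely. The next result uses Whittle's formula as an upper bound on the optimal value, an idea that also appears in Brown and Smith (2013).

**Proposition 1** For every policy $\pi$,

$$\Psi-(1-\gamma)J(\pi)=\mathbb E\sum_{n=0}^\infty\gamma^nD(k^n_{x^n},\eta^n).$$

In particular, $J^*\le\Psi/(1-\gamma)$.

*Proof.* Let $\Psi^n=\mathbb E(\max_y\xi^n_y\mid\mathscr F^n)$ and $x=x^n$. Let $F$ be the conditional law of $\eta^n$ given $\mathscr F^n$. Sampling $x$ does not change this law, so Lemma 1 gives

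$$\Psi^n=\int\big[R+U(k^n_x,R)\big]F(dR),\qquad \Psi^{n+1}=\int\big[R+U(k^{n+1}_x,R)\big]F(dR).$$

Therefore

$$\Psi^n-(1-\gamma)m(k^n_x)-\gamma\,\mathbb E(\Psi^{n+1}\mid\mathscr F^n)=\int D(k^n_x,R)\,F(dR).$$

Multiply by $\gamma^n$, take expectations and sum over $n$. The remainder vanishes because $\mathbb E|\Psi^n|\le\sum_y\mathbb E|\mu_y|$ by Lemma 1. ∎

### 3.2 The Loss in a Single Period

Fix $k$ and $R$, and define

$$L(s)=\mathbb E\big[(R-m_s)1_{\{I(k_s)\le R\}}\big]=\mathbb E\big[(R-\mu)1_{\{I(k_s)\le R\}}\big].$$

The first integrand is nonnegative because $m_s\le I(k_s)$. Our goal is to bound $D(k,R)$ by a multiple of $L(1)$, which depends only on the state at the end of the period.

We begin with exponential rewards. By lack of memory, learning that a sample exceeds $z$ has the same effect on the posterior as observing a jump of size $z$ that takes no time. This leads to a bound that requires no conjugacy.

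**Proposition 2** In model (E), $D(k,R)\le(1-\gamma)L(1)$ for all $R$.

*Proof.* If $R\le0$, then $\tau_R=\infty$ and both sides vanish. Let $R>0$ and omit it from the arguments of $U$. Define the unnormalized posteriors and their net rewards by

$$\rho_{t,z}=\lambda^te^{-\lambda z}k,\qquad f(z)=\int(\mu-R)\,d\rho_{1,z}.$$

The total mass of $\rho_{1,z}$ is the predictive density of $X_1$ at $z$. By homogeneity,

$$D(k,R)=U(k)-\int_0^\infty\big[(1-\gamma)f(z)+\gamma U(\rho_{1,z})\big]dz. \tag{5}$$

For $0\le t\le1$ and $z'\ge z$, the density of $\rho_{t,z'}$ with respect to $\rho_{1,z}$ is $\mu^{1-t}e^{-(z'-z)/\mu}$, which is positive and nondecreasing in $\mu$. By (3),

$$U(\rho_{1,z})>0\quad\Longrightarrow\quad U(\rho_{t,z'})>0\ \text{ for all }0\le t\le1,\ z'\ge z. \tag{6}$$

In particular, there is $z^*\in[0,\infty]$ such that $U(\rho_{1,z})$ is zero for $z<z^*$ and positive for $z>z^*$.

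Suppose that $z^*<\infty$, and take $w>z^*$. Starting from a prior proportional to $\rho_{0,w}$, the posterior at time $t$ is proportional to $\rho_{t,w+X_t}$. Since $X_t\ge0$, (6) shows that $\tau_R\ge1$. Thus $D$ vanishes for this prior, which means that

$$U(\rho_{0,w})=\int_w^\infty\big[(1-\gamma)f(z)+\gamma U(\rho_{1,z})\big]dz .$$

The identity $1=e^{-\lambda w}+\int_0^w\lambda e^{-\lambda z}dz$ gives $k=\rho_{0,w}+\int_0^w\rho_{1,z}\,dz$. By subadditivity,

$$U(k)\le U(\rho_{0,w})+\int_0^wU(\rho_{1,z})\,dz .$$

Letting $w\downarrow z^*$, we obtain

$$U(k)\le\int_{z^*}^\infty\big[(1-\gamma)f(z)+\gamma U(\rho_{1,z})\big]dz .$$

This also holds if $z^*=\infty$, since then $U(k)\le\int_0^\infty U(\rho_{1,z})\,dz=0$. Substitution into (5) yields

$$D(k,R)\le-(1-\gamma)\int_0^{z^*}f(z)\,dz=(1-\gamma)L(1).\qquad∎$$

For the other two models, we use the familiar principle that a Snell envelope loses value only in the stopping region (see, e.g., Jacka 1993).

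**Lemma 2** In every model, $D(k,R)\le\int_0^1ce^{-cs}L(s)\,ds$.

*Proof.* Let $0\le s<s'\le1$, and let $\sigma$ be the first $t\ge s$ with $U(k_t,R)=0$. Then $\mathbb EY_s=\mathbb EY_{\sigma\wedge s'}$. On $\{\sigma<s'\}$ we have $Y_\sigma=A_\sigma$ and $Y_{s'}\ge A_{s'}$. Hence

$$\mathbb EY_s-\mathbb EY_{s'}\le\mathbb E\int_s^{s'}ce^{-ct}(R-m_t)1_{\{\sigma\le t\}}\,dt .$$

Sum this inequality over the intervals of a partition of $[0,1]$, and let the mesh tend to zero. At every continuity point $t$ of the path $U(k_\cdot,R)$, and so at all but countably many $t$, the indicator converges to $1_{\{U(k_t,R)=0\}}$. Dominated convergence completes the proof. ∎

In the gamma-Poisson model, we compare $L(s)$ with $L(1)$ by showing that a state in the stopping region is still there at the end of the period with probability at least $1/e$. The first step below is a monotonicity property of a known kind (Yu 2011; Ding and Ryzhov 2016), which we prove by a randomization argument in the spirit of Yao (2006).

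**Proposition 3** In model (P), $D(k,R)\le e(1-\gamma)L(1)$ for all $R$.

*Proof.* Write $U(a,b)$ for $U(k,R)$ when $k=Gamma(a,b)$.

*Step 1. If $U(a,b)=0$, $b'>b$ and $a'/b'\le a/b$, then $U(a',b')=0$.*

Let $\kappa=b'/b$ and $\mu\sim Gamma(a,b)$. Independently of $(\mu,X)$, draw $\tilde\mu\sim Gamma((\kappa-1)a,b)$ and a Poisson process with rate $\tilde\mu$. Superpose this process on $X$ and keep each point with probability $1/\kappa$. The result $X'$ is conditionally Poisson with rate

$$\mu'=(\mu+\tilde\mu)/\kappa\sim Gamma(\kappa a,b').$$

The ratio $\mu/(\mu+\tilde\mu)$ is independent of $\mu'$ and has mean $1/\kappa$, so $\mathbb E(\mu\mid\mu')=\mu'$. Once the auxiliary randomness is fixed, a stopping time $\tau$ of $X'$ is a stopping time of $X$. Consequently,

$$0=U(a,b)\ge\mathbb E\big[(\mu-R)q_\tau(\mu')\big]=\mathbb E\big[(\mu'-R)q_\tau(\mu')\big],$$

and so $U(\kappa a,b')=0$. The density of $Gamma(\kappa a,b')$ with respect to $Gamma(a',b')$ is proportional to the nondecreasing function $\mu^{\kappa a-a'}$. Since $R\ge a/b>0$, (3) gives $U(a',b')=0$.

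*Step 2. For every gamma prior and every $t>0$, $P(m_t\le m_0)\ge1/e$.*

As $m_t=(a+X_t)/(b+t)$, the event in question is $\{X_t<j\}$, where $j=\lfloor ta/b\rfloor+1$. Let $S_j$ and $S'_a$ be independent gamma variables with unit rate and shapes $j$ and $a$. Since $t/b<j/a$,

$$P(X_t<j)=P\big(S_j>tS'_a/b\big)\ge P\big(S_j\ge jS'_a/a\big)=P(Q\ge\mathbb EQ),$$

where $Q=S_j/(S_j+S'_a)\sim Beta(j,a)$. The variable $H=-\log(1-Q)$ has density proportional to $(1-e^{-h})^{j-1}e^{-ah}$ on $h>0$, which is log-concave. Grünbaum's inequality states that a real random variable with a log-concave density exceeds its mean with probability at least $1/e$ (Lovász and Vempala 2007, Lemma 5.4). By Jensen's inequality, $\mathbb EH\ge-\log(1-\mathbb EQ)$. Therefore $P(Q\ge\mathbb EQ)\ge P(H\ge\mathbb EH)\ge1/e$.

*Step 3.* Let $s<1$. If $I(k_s)\le R$ and $m_1\le m_s$, then $I(k_1)\le R$ by Step 1, and $R-m_1\ge R-m_s\ge0$. Applying Step 2 to the prior $k_s$, we find

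$$L(1)\ge\mathbb E\big[(R-m_s)1_{\{I(k_s)\le R\}}1_{\{m_1\le m_s\}}\big]\ge L(s)/e .$$

The result follows from Lemma 2, since $\int_0^1ce^{-cs}ds=1-\gamma$. ∎

In the Gaussian model, Brownian scaling shows that $L$ is monotone, provided that the index starts at or above $R$.

**Proposition 4** In model (N), $D(k,R)\le(1-\gamma)L(1)$ for all $R\le I(k)$.

*Proof.* Rescale so that the sampling variance is one. By translation invariance, a Gaussian prior with mean $m$ and variance $v$ has index $m+\beta(v)$. Bather (1983) proved that $0\le\beta(v)\le v/\sqrt{2c}$ and that $\beta(v)/\sqrt v$ is nondecreasing; see (7)–(9) in Yao (2006).

We also need that $\beta(v)/v$ is nonincreasing. The posterior mean can be written as $m_t=m+vB_{\alpha_v(t)}$, where $B$ is a standard Brownian motion and $\alpha_v(t)=t/(1+vt)$. We have

$$U(k,R)=m-R+\sup_\tau\mathbb E\big[e^{-c\tau}(R-m_\tau)^+\big],$$

where the positive part may be inserted because $\tau=\infty$ is allowed. Thus $\beta(v)/v$ is the smallest $u$ for which equality holds in

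$$\sup_\tau\mathbb E\big[e^{-c\tau}(u-B_{\alpha_v(\tau)})^+\big]\ge u .$$

Decreasing $v$ increases $\alpha_v$, so the same Brownian time is reached sooner and the left side cannot decrease. This proves the claim.

The two monotonicity properties imply that $\beta$ is locally Lipschitz. They also imply that, for any $v_0$ and almost every $v<v_0$,

$$\beta(v_0)-\beta(v)\le(v_0-v)\frac{\beta(v)}v\le2(v_0-v)\beta'(v). \tag{7}$$

Now let $k$ have variance $v_0$, and put $r=R-m(k)\le\beta(v_0)$. Let $v$ be the posterior variance at time $s>0$. Then $m_s$ has standard deviation $w=\sqrt{v_0-v}$, which increases with $s$. With $\Phi$ and $\varphi$ denoting the standard normal distribution function and density,

$$L(s)=r\Phi(\zeta)+w\varphi(\zeta),\qquad \zeta=\frac{r-\beta(v_0-w^2)}w .$$

By (7) and $r\le\beta(v_0)$, for almost every $w$,

$$\frac{d\zeta}{dw}=\frac{2(v_0-v)\beta'(v)-(r-\beta(v))}{w^2}\ge0,\qquad \frac{dL}{dw}=\varphi(\zeta)\Big(1+\beta(v)\frac{d\zeta}{dw}\Big)\ge0 .$$

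Since $L$ is locally Lipschitz in $w>0$, we get $L(s)\le L(1)$ for $0<s\le1$. Now apply Lemma 2. ∎

For an alternative of type (K), $D(k,R)=0$ whenever $R\le I(k)=\mu$. Let $K=e$ for type (P), and $K=1$ for the other types. Applying the preceding bounds at $R'<R$ and letting $R'\uparrow R$, we conclude that, in all cases,

$$D(k,R)\le K(1-\gamma)\,\mathbb E\big[(R-\mu)1_{\{I(k_1)<R\}}\big]\qquad\text{for all real }R\le I(k). \tag{8}$$

The strict inequality in the indicator will allow ties to be broken arbitrarily.

### 3.3 The Loss over the Infinite Horizon

Proposition 1 applies (8) at every stage, so the total could conceivably be of order $1/(1-\gamma)$. However, the probability of the event in (8) is controlled by how long the sampled alternative waits for its next turn. This observation gives the main result.

**Theorem 1** Suppose that the alternatives are independent and of types (E), (P), (N) or (K). Let $K_x=e$ if $x$ is of type (P), and $K_x=1$ otherwise. Then, for every $0<\gamma<1$,

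$$J^*-J(\pi^I)\;\le\;\frac{\Psi}{1-\gamma}-J(\pi^I)\;\le\;\sum_{x=1}^MK_x\,\mathbb E\big[\gamma^{n_x}\Delta_x\big]\;\le\;\sum_{x=1}^MK_x\,\mathbb E\Delta_x .$$

*Proof.* In view of Proposition 1, only the middle inequality needs proof. Fix $n$, condition on $\mathscr F^n$, and let $x=x^n$. By the definition of $\pi^I$,

$$\eta^n\le\max_{y\neq x}I(k^n_y)\le I(k^n_x).$$

The variable $\eta^n$ is conditionally independent of $(\mu_x,k^{n+1}_x)$. Letting $C^n=\{I(k^{n+1}_x)<\eta^n\}$, we obtain from (8) that

$$\mathbb E\big[D(k^n_x,\eta^n)\mid\mathscr F^n\big]\le K_x(1-\gamma)\,\mathbb E\big[(\eta^n-\mu_x)1_{C^n}\mid\mathscr F^n\big].$$

Let $y^*$ be the smallest label $y\ne x$ with $\xi^n_y=\eta^n$. By Lemma 1 and conditional independence,

$$\mathbb E\big[\mu_{y^*}\mid\mathscr F^n,(\xi^n_y)_{y\ne x},k^{n+1}_x\big]=\eta^n .$$

We may therefore replace $\eta^n-\mu_x$ by $\mu_{y^*}-\mu_x$, which is at most $\Delta_x$. Proposition 1 now gives

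$$\frac\Psi{1-\gamma}-J(\pi^I)\le\sum_{x=1}^MK_x\,\mathbb E\Big[\Delta_x\sum_{n:\,x^n=x}\gamma^n1_{C^n}\Big]. \tag{9}$$

Next, let $\mathscr G$ be generated by all the means, all the paths $X_y$, and any randomness used to break ties. The decisions and the regrets $\Delta_x$ are $\mathscr G$-measurable, while $T_1,\dots,T_M$ are independent of $\mathscr G$.

Suppose that $x^n=x$, and let $n'>n$ be the next stage at which $x$ is sampled. Assume first that $n'<\infty$. For $y\ne x$, put $d_y=N^{n'}_y-N^n_y$, so that $\sum_{y\ne x}d_y=n'-n-1$. Since $x$ is chosen at stage $n'$,

$$I\big(k_y(N^n_y+d_y)\big)\le I(k^{n'}_x)=I(k^{n+1}_x)\qquad\text{for all }y\ne x .$$

If $T_y\ge d_y$ for all $y\ne x$, it follows that $\eta^n\le I(k^{n+1}_x)$, and $C^n$ does not occur. Hence $P(C^n\mid\mathscr G)\le1-\gamma^{n'-n-1}$, and so

$$\gamma^nP(C^n\mid\mathscr G)\le\gamma^n-\gamma^{n'} .$$

This inequality is trivially true if $n'=\infty$. Summed over the stages at which $x$ is sampled, its right side telescopes to $\gamma^{n_x}$. Substituting into (9) completes the proof. ∎

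The factor $e$ can be removed by letting the policy use the interpolating path. Given a unit increment of $X_x$, the path within that period is a gamma bridge, a set of uniformly placed jumps, or a Brownian bridge. Its law does not involve $\mu_x$, so it can be simulated after each sample. Define

$$\underline I_x(t)=\inf_{s\le t}I(k_x(s)).$$

Let $\underline\pi$ be the randomized policy that samples the alternative with the largest value of $\underline I_x(N^n_x)$, breaking ties in favor of the smallest label.

**Theorem 2** Under the assumptions of Theorem 1, for every $0<\gamma<1$,

$$J^*-J(\underline\pi)\le\sum_{x=1}^M\mathbb E\big[\gamma^{n_x}\Delta_x\big],$$

where $n_x$ now refers to $\underline\pi$.

*Proof.* The simulated paths have the same joint law with the means as the processes $X_x$, so we identify the two. The decisions are then $\mathscr G$-measurable, with $\mathscr G$ as above.

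Realize each $T_x$ as the first point of a Poisson process of rate $c$, these processes being independent of each other and of $\mathscr G$. Call stage $n$ *marked* if the process attached to $x=x^n$ has a point in $[N^n_x,N^n_x+1)$. Given $\mathscr G$, stages are marked independently with probability $1-\gamma$. If $\nu$ is the first marked stage, then $(1-\gamma)J(\underline\pi)=\mathbb E\mu_{x^\nu}$.

Let $x^*$ be the smallest maximizer of $\xi^0_x=\underline I_x(T_x)$. Lemma 1 gives $\Psi=\mathbb E\mu_{x^*}$, and hence

$$\Psi-(1-\gamma)J(\underline\pi)\le\mathbb E\big[\Delta_{x^\nu}1_{\{x^*\ne x^\nu\}}\big]. \tag{10}$$

Suppose that $\nu=n$, let $x=x^n$, and define $n'$ as before. Then $T_x<N^n_x+1$. If $n'<\infty$ and no stage strictly between $n$ and $n'$ is marked, then $T_y\ge N^{n'}_y$ for all $y\ne x$. In that case,

$$\xi^0_y\le\underline I_y(N^{n'}_y)\le\underline I_x(N^n_x+1)\le\xi^0_x,$$

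and the middle inequality is strict for $y<x$. It follows that $x^*=x$. Thus, whether or not $n'$ is finite,

$$P(\nu=n,\ x^*\ne x^n\mid\mathscr G)\le(1-\gamma)(\gamma^n-\gamma^{n'}).$$

Insert this bound into (10), telescope as before, and use $J^*\le\Psi/(1-\gamma)$. ∎

## 4 EXAMPLES AND SHARPNESS

The bounds are easy to evaluate. With two alternatives of type (E) or (N), the loss of $\pi^I$ is at most $\mathbb E|\mu_1-\mu_2|$. With $M$ gamma-exponential alternatives, the inequality $\max_y\mu_y\le\sum_y\mu_y$ gives

$$J^*-J(\pi^I)\le(M-1)\sum_{x=1}^M\frac{b_x}{a_x-1}.$$

Neither bound involves $\gamma$. Theorem 1 also shows that $\Psi/(1-\gamma)$, which is determined by the continuous-time stopping problems alone, approximates $J^*$ to the same accuracy.

To see that a full sample per alternative can really be lost, we construct priors for which a very short experiment is worthwhile but a whole one is almost entirely wasted.

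**Theorem 3** Fix $M\ge2$, $\varepsilon>0$, and one of the gamma-exponential, gamma-Poisson or Gaussian models. There exist a discount factor and a problem with $M-1$ alternatives from this model and one known alternative such that, for both $\pi=\pi^I$ and $\pi=\underline\pi$,

$$J^*-J(\pi)\ge(1-\varepsilon)\sum_{x=1}^M\mathbb E\Delta_x .$$

*Proof.* Let $R>0$. Given $\mu$, the process $Rt-X_t$ has no positive jumps. Its Laplace exponent $\psi(u)=Ru+\log\mathbb E(e^{-uX_1}\mid\mu)$ equals

$$Ru-\log(1+\mu u),\qquad Ru-\mu(1-e^{-u}),\qquad (R-\mu)u+u^2/2$$

in the three models, taking unit variance in the last. For $p\ge0$, let $\theta_p(\mu)$ be the largest root of $\psi(u)=p$. The first time $\tau$ at which $Rt-X_t$ exceeds $\delta>0$ satisfies $q_\tau(\mu)=1-e^{-\delta\theta_c(\mu)}$ (Kyprianou 2014, Theorem 3.12).

We have $\theta_c\ge\theta_0$, and Jensen's inequality gives $(R-\mu)\theta_c\le\psi(\theta_c)=c$. Therefore

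$$U(k,R)\ge\mathbb E\big[(\mu-R)^+(1-e^{-\delta\theta_0(\mu)})\big]-\delta c .$$

Dividing by $\delta$ and letting $\delta\downarrow0$, we find that

$$c<\mathbb E\big[(\mu-R)^+\theta_0(\mu)\big]\quad\Longrightarrow\quad I(k)>R. \tag{11}$$

We claim that, for each $\omega\ge1$, the prior and $R$ can be chosen so that

$$\mathbb E|\mu|\le R/\omega^2,\qquad \mathbb E\big[(\mu-R)^+R\,\theta_0(\mu)\big]>\omega\,\mathbb E(\mu-R)^+. \tag{12}$$

In the gamma-exponential model, take $R=1$ and $a=1+1/\omega$. For $\mu>1$ we have $\mu=(e^{\theta_0}-1)/\theta_0\le e^{\theta_0}$, so $\theta_0\ge\log\mu$. The density of $\mu$ is proportional to $\mu^{-a-1}e^{-b/\mu}$. As $b\downarrow0$, we have $\mathbb E\mu\to0$ and

$$\frac{\mathbb E[(\mu-1)^+\log\mu]}{\mathbb E(\mu-1)^+}\to\frac{(a-1)^{-2}-a^{-2}}{(a-1)^{-1}-a^{-1}}=\frac1{a-1}+\frac1a>\omega .$$

In the other two models, take $\mu=RZ$, where $Z$ has a fixed gamma or Gaussian distribution with $\mathbb E|Z|\le\omega^{-2}$. On $\{Z>1\}$, $\theta_0$ is the positive root of $u=Z(1-e^{-u})$ in the Poisson case, and equals $2R(Z-1)$ in the Gaussian case. In both cases $R\theta_0\uparrow\infty$ as $R\to\infty$, so (12) holds for large $R$.

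Give this prior to $M-1$ alternatives, let the last one have known mean $R$, and set

$$c=\omega\,\mathbb E(\mu-R)^+/R\in(0,1/\omega].$$

By (11) and (12), an untried unknown alternative has index greater than $R$. Neither policy therefore chooses the known alternative during the first $M-1$ stages. At these stages, $\mathbb E(R-\mu_{x^n})\ge R-(M-1)\mathbb E|\mu|$. At all later stages, $\mathbb E(R-\mu_{x^n})\ge-(M-1)\mathbb E(\mu-R)^+$. Since $J^*\ge R/(1-\gamma)$,

$$\frac{J^*-J(\pi)}R\ge\Big(1-\frac{M-1}{\omega^2}\Big)\sum_{n=0}^{M-2}\gamma^n-\frac{(M-1)\,c}{\omega(1-\gamma)} .$$

The right side tends to $M-1$ as $\omega\to\infty$. On the other hand, $\mathbb E\max_y\mu_y\le R+(M-1)\mathbb E|\mu|$, so

$$\frac1R\sum_x\mathbb E\Delta_x\le M-1+\frac{M^2-1}{\omega^2}.$$

Taking $\omega$ large completes the proof. ∎

One might expect interpolation to become accurate as $\gamma\to1$, since one period is then a small fraction of the effective horizon. At a fixed gamma-exponential knowledge state, the opposite is true.

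**Proposition 5** Fix a gamma-exponential prior $k$ with $a>1$ and $b>0$. There are constants $C_1,C_2>0$ such that, for all sufficiently small $c$,

$$G(k)\le C_1c^{-1/a},\qquad I(k)\ge C_2\big(c^{-1}\log(1/c)\big)^{1/a}.$$

In particular, $I(k)/G(k)\to\infty$ as $\gamma\to1$.

*Proof.* For the upper bound, suppose that the first sample reveals $\mu$, as in the Gaussian analysis of Russo (2021). This shows that $G(k)\le R$ whenever

$$\frac\gamma{1-\gamma}\,\mathbb E(\mu-R)^+\le R-m(k).$$

Since $\gamma/(1-\gamma)\le1/c$ and $\mathbb E(\mu-R)^+=O(R^{1-a})$, the condition holds at $R=C_1c^{-1/a}$ for large $C_1$.

For the lower bound, let $\Lambda(\mu)=\int_1^\infty z^{-1}e^{-z/\mu}dz$ be the rate at which $X$ makes jumps larger than one. Standard estimates of the exponential integral give $\Lambda(\mu)\le\log(1+\mu)$, and $\Lambda(\mu)\sim\log\mu$ as $\mu\to\infty$.

Consider the following rule $\tau$. Stop at time $\delta$ unless such a jump has occurred. If it has, stop at time $\delta+1$ unless $X_{\delta+1}-X_\delta>aR$, in which case never stop. As $\delta\downarrow0$,

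$$q_\tau(\mu)/\delta\to c+\Lambda(\mu)\big(1-\gamma+\gamma e^{-aR/\mu}\big),$$

and the left side is at most $c+\Lambda(\mu)$. By dominated convergence and $1-\gamma\le c$, we have $I(k)>R$ whenever

$$\gamma\,\mathbb E\big[(\mu-R)\Lambda(\mu)e^{-aR/\mu}\big]>cR\,\big(1+\mathbb E\Lambda(\mu)\big). \tag{13}$$

With the substitution $\mu=R/u$, the expectation on the left becomes

$$\frac{b^aR^{1-a}}{\Gamma(a)}\int_0^\infty(1-u)u^{a-2}e^{-au-bu/R}\Lambda(R/u)\,du\;\sim\;\frac{(b/a)^a}{a-1}\,R^{1-a}\log R$$

as $R\to\infty$. Here dominated convergence applies because $\Lambda(R/u)\le\log R+\log(1+1/u)$ for $R\ge1$. At $R=C_2(c^{-1}\log(1/c))^{1/a}$, we have $R^{-a}\log R\sim c/(aC_2^a)$. Hence (13) holds for all small $c$, provided that $C_2$ is small enough. ∎

## 5 CONCLUSION

The Lévy-interpolated index can be far from the Gittins index and still produce a nearly optimal policy. In models (E) and (N), the loss is at most the expected regret of one extra sample from each alternative, for every discount factor, and the constant one cannot be improved.

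Two questions remain. In the gamma-Poisson model, we have shown only that the best constant for $\pi^I$ lies between $1$ and $e$, although it is exactly one for the randomized policy $\underline\pi$. Also, our results assume that the interpolated index is computed exactly. They do not cover the additional error from solving the free-boundary problem numerically or from fitting a formula to its solution.
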